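\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{claim}{Claim}

\newcommand{\rig}[1]{\mathit{rig}(#1)}
\newcommand{\eg}[1]{\mathit{eg}(#1)}
\newcommand{\Cg}{\mathcal{C}_g}
\newcommand{\F}{\mathcal{F}}

\title{A Linear Genus Bound on the Rigidity Index of Polyhedral Maps
and 5-Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The \emph{rigidity index} of a graph is the least number of vertices that
must be fixed to exclude all non-trivial automorphisms. It is known to be
bounded for graphs with a polyhedral embedding into a fixed surface and for
5-connected graphs embeddable into it. We prove that in both cases it is at
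most $14g+3$, where $g$ is the Euler genus of the surface. This is optimal up
to a constant factor. Moreover, such a graph has a set $S$ of at most $14g+3$
vertices such that every vertex is determined by its effective resistances to
$S$, and also by the distribution of the point where a random walk from it
first hits $S$. Hence the same bound holds for Vince's separation index and
for the number of individualizations that make color refinement discrete. For
arbitrary 3-connected graphs of Euler genus $g$, whose rigidity index can be
unbounded, we show that at most $36g+3$ vertices can be fixed so that the
remaining automorphisms form an elementary abelian 2-group.
\end{abstract}

\section{Introduction}

\noindent
We say that a set $S$ of vertices of a graph $G$ is \emph{fixing} if the
identity is the only automorphism of $G$ leaving each vertex of $S$ in place.
The least size of such a set is the \emph{rigidity index} $\rig G$. Once the
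vertices of a fixing set have received individual colors, no two vertices are
symmetric, and a complete invariant of colored graphs can be used to sort them.

K\"obler and Verbitsky \cite{KV} use this observation to turn complete
invariants into canonical labelings in parallel, and they apply it to graphs
on surfaces. They prove that $\rig G\le 4c$ if $G$ has exactly $c\ge1$
inequivalent polyhedral embeddings into a surface $\Sigma$. By a theorem of
Mohar and Robertson \cite{MR}, $c$ is bounded in terms of $\Sigma$.
Independently, Fijav\v{z} and Mohar \cite{FM} bound the rigidity index in
terms of $\Sigma$ both for these graphs and for the 5-connected graphs
embeddable into $\Sigma$. They also show that there is no bound for
4-connected graphs on the torus.

Boundedness says nothing about the rate of growth, and $c$ can be exponential
in the genus (Remark \ref{rem:exp}). Nor does a fixing set come with a way of
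telling the other vertices apart; in \cite{KV} this work is left to the
complete invariant. We therefore ask the following.

\begin{question}\label{que}
How fast can the rigidity index of polyhedrally embedded graphs, and of
5-connected graphs, grow with the genus? Is there always a fixing set of that
order of size from which a simple measurement identifies every vertex?
\end{question}

\noindent
The sphere is well understood. Kiefer, Ponomarenko, and Schweitzer \cite{KPS}
deduce from Tutte's spring embedding theorem \cite{Tut63} that color
refinement separates all vertices of a 3-connected planar graph once three
vertices of a face are individualized; see \cite{GMRV} for a recent use of the
same coordinates. Vince \cite{Vin} introduces the \emph{separation index}, an
upper bound on the rigidity index, and shows that it is at most 3 for these
graphs. He also bounds it for faithful embeddings into a fixed surface. In
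\cite{FM} it is bounded for polyhedral embeddings into a fixed surface of
negative Euler characteristic.

The results with an explicit dependence on the Euler genus $g$ that we know of
are of a different kind. Grohe and Kiefer \cite{GK} bound the Weisfeiler-Leman
dimension by $4g+3$. Neuen \cite{Neu} decomposes a 3-connected graph into
pieces, each of which, after $O(g^4)$ of its vertices are fixed, is made
discrete by the 2-dimensional Weisfeiler-Leman algorithm combined with
repeated splitting of color classes of size two. Both results cover toroidal
graphs of arbitrarily large rigidity index, so neither bounds this index.

We answer both parts of Question \ref{que}. Let $\Cg$ consist of the graphs
with a polyhedral embedding into a surface of Euler genus at most $g$,
together with the 5-connected graphs embeddable into such a surface. Our main
result (Theorem \ref{thm:main}) provides every $G\in\Cg$ with one set $S$ of
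at most $14g+3$ vertices that has all of the following properties.
\begin{itemize}
\item $S$ is fixing (Corollary \ref{cor:rig}).
\item For every choice of positive transition probabilities on the edges, the
starting point of a random walk is determined by its hitting distribution on
$S$ (Corollary \ref{cor:walk}). For $g=0$, this is the assertion that Tutte's
drawing places distinct vertices at distinct points.
\item Color refinement separates all vertices once $S$ is individualized
(Corollary \ref{cor:cr}).
\item Every vertex is determined by its effective resistances to the vertices
of $S$. In particular, the separation index of $G$ is at most $14g+3$
(Corollary \ref{cor:res}).
\end{itemize}
Linear growth is unavoidable, already for the first property. There are
triangulations with rigidity index at least $2g$ and, for $g\ge5$, 5-connected
graphs with rigidity index above $2g/3$ (Theorem \ref{thm:lower}). We are not
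aware of an earlier linear bound for any of the four properties in either
class, or of any bound on the separation index of 5-connected graphs on a
general surface.

The method also shows how much symmetry can persist under weaker connectivity.
Every 3-connected graph of Euler genus at most $g$ has a set of at most
$36g+3$ vertices whose pointwise stabilizer is an elementary abelian 2-group
(Theorem \ref{thm:three}).

All these results reduce to meeting every \emph{doubled set}. Roughly, this is
a set of vertices containing two disjoint connected parts, each adjacent to
all outside neighbors of the set. Such pairs of parts are a familiar tool.
They occur as the positive and negative sides of a harmonic function in proofs
of Tutte's theorem, and similar pairs are used to build $K_{3,h}$ minors in
\cite{Neu}. Benjamini and Lov\'asz \cite{BL} use Euler's formula to restrict
the zeros of a single harmonic flow on a surface. What is new here is a linear
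relation between packing doubled sets and meeting all of them.

Section \ref{s:prel} fixes the terminology, and Section \ref{s:doubled}
establishes this relation. The class $\Cg$ is treated in Section \ref{s:fix}
and general 3-connected graphs in Section \ref{s:three}. Some questions are
collected in Section \ref{s:concl}.

\section{Preliminaries}\label{s:prel}

\noindent
Graphs are finite and simple. For $U\subseteq V(G)$, let $\Gamma(U)$ be the
set of vertices outside $U$ with a neighbor in $U$. Connectedness and
components of $U$ refer to the induced subgraph, and $c(U)$ is the number of
components. If $G$ is 3-connected, $U\ne\emptyset$, and at least three
vertices lie outside $U$, then $|\Gamma(U)|\ge3$. An automorphism
\emph{fixes} a set if it fixes each of its elements.

Our reference for embeddings is \cite{MT}. Surfaces are closed and connected,
and they may be non-orientable. The \emph{Euler genus} of $\Sigma$ is
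$2-\chi(\Sigma)$, and $\eg G$ is the least Euler genus of a surface into which
$G$ embeds. For connected $G$ this minimum is attained by a \emph{cellular}
embedding, one whose faces are open discs. We write $V(f)$ for the set of
vertices on a face $f$. In a cellular embedding of a 3-connected graph, any
three consecutive vertices of a facial walk are distinct.

A cellular embedding is \emph{polyhedral} if all faces are bounded by cycles
and the boundaries of two faces are disjoint or meet in a single vertex or a
single edge. The graph is then 3-connected \cite[Section 5.5]{MT}. A
\emph{triangulation} is a cellularly embedded simple graph on at least four
vertices whose faces are triangles. Triangulations are polyhedral.

A \emph{transition function} on $G$ is a stochastic matrix $p$ such that
$p(x,y)>0$ exactly when $xy$ is an edge. The \emph{simple} random walk has
$p(x,y)=1/\deg x$ on the edges. The indicator function of a vertex $u$ is
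$\delta_u$. For connected $G$ with Laplacian matrix $L$ and pseudoinverse
$L^+$, the \emph{effective resistance} between $x$ and $y$ is
$\rho(x,y)=L^+_{xx}+L^+_{yy}-2L^+_{xy}$.

To \emph{individualize} $S$ is to give each of its vertices a color of its
own. \emph{Color refinement} then splits color classes until vertices of equal
color have equally many neighbors of each color. The \emph{separation index}
of $G$ is the least size of a set $S$ such that any two distinct vertices lie
in different orbits of the stabilizer of some $s\in S$.

\section{Doubled sets}\label{s:doubled}

\noindent
Throughout this section $G$ is 3-connected. A set $U\subseteq V(G)$ with
$|\Gamma(U)|\ge3$ is \emph{doubled} if
\begin{enumerate}
\item every component $C$ of $U$ has $\Gamma(C)=\Gamma(U)$, and
\item there are disjoint connected sets $P,Q\subseteq U$ such that every
vertex of $\Gamma(U)$ has a neighbor in $P$ and a neighbor in $Q$.
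\end{enumerate}
Keeping only the components that contain $P$ and $Q$, we see that every
doubled set contains one with at most two components.

\subsection{Doubling from indistinguishability}

\begin{lemma}\label{lem:aut}
Let $\alpha$ be an automorphism of $G$ with at least three fixed vertices, and
let $C$ be a component of the set of vertices moved by $\alpha$. Then
$W=\bigcup_j\alpha^j(C)$ is doubled, and $\alpha$ fixes $\Gamma(W)$.
\end{lemma}

\begin{proof}
The components of $W$ are the sets $\alpha^j(C)$. Since $\alpha$ fixes
$\Gamma(C)$, they all have this neighborhood, and it has at least three
vertices.

Let $P\subseteq W$ be a maximal connected set with at most one vertex from
each orbit of $\alpha$. Suppose that $P$ misses an orbit in $W$. As $C$ is
connected and meets all orbits in $W$, it contains an edge $xy$ such that $P$
meets the orbit of $x$ but not that of $y$. After applying a power of $\alpha$
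to this edge we have $x\in P$, so $y$ could be added to $P$. Thus $P$ contains
exactly one vertex of each orbit in $W$. So does $Q=\alpha(P)$, and
$P\cap Q=\emptyset$ because $\alpha$ moves every vertex of $W$. Finally, each
vertex of $\Gamma(W)$ is fixed and hence adjacent to a whole orbit in $W$.
\end{proof}

\noindent
The next lemma is a form of the maximum principle.

\begin{lemma}\label{lem:dipole}
Let $p$ be a transition function on $G$, let $u\ne v$, and let
$\psi\colon V(G)\to\mathbb R$ satisfy
\begin{equation}\label{eq:dipole}
\psi(x)-\sum_y\psi(y)p(y,x)=\delta_u(x)-\delta_v(x)
\qquad\text{for all }x\in V(G).
\end{equation}
If $\psi$ has at least three zeros, then its support is doubled.
\end{lemma}

\begin{proof}
Put $P=\{x:\psi(x)>0\}$ and $Q=\{x:\psi(x)<0\}$. Let $C$ be a component of
$P$, and write $p(y,C)=\sum_{x\in C}p(y,x)$. Summing the left-hand side of
\eqref{eq:dipole} over $C$ gives
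\[
\sum_{y\in C}\psi(y)\bigl(1-p(y,C)\bigr)-\sum_{y\in\Gamma(C)}\psi(y)p(y,C).
\]
This is positive, since some edge leaves $C$ and $\psi\le0$ on $\Gamma(C)$.
Hence $u\in C$. So $P$, if nonempty, is connected and contains $u$. The same
holds for $Q$ and $v$.

By \eqref{eq:dipole}, $P$ and $Q$ are not both empty. If $Q$ were empty, the
left-hand side would be negative at each of the at least three vertices of
$\Gamma(P)$, whereas the right-hand side is negative only at $v$. The case
$P=\emptyset$ is symmetric. Thus $u\in P$ and $v\in Q$. At
$x\in\Gamma(P\cup Q)$ the equation now reads $\sum_y\psi(y)p(y,x)=0$, so $x$
has neighbors in both $P$ and $Q$. Both conditions of the definition follow.
\end{proof}

\subsection{Packing doubled sets}

\noindent
For the rest of the section, $G$ is cellularly embedded into a surface
$\Sigma$ of Euler genus $g$. A face is \emph{$U$-heavy} if at least three of
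its vertices lie outside $U$. The \emph{rim} of $U$ is
\[
\partial U=\{x\in\Gamma(U): x\text{ lies on a $U$-heavy face}\}.
\]
The neighborhood of a doubled set can be large even on the sphere; take the
two apexes of a bipyramid. We will see that rims are small.

A \emph{packing} is a family $U_1,\ldots,U_k$, $k\ge1$, of pairwise disjoint
doubled sets with no edge between any two of them. Given a packing, put
$B_i=\Gamma(U_i)$ and $B=\bigcup_iB_i$. For $x\in B$, let $m(x)$ be the number
of sets $B_i$ containing $x$. Let $\lambda_i$ be the least size of a vertex
set that avoids all $U_j$ and separates $U_i$ from $\bigcup_{j\ne i}U_j$. If
$k=1$, then $\lambda_1=0$. If $k\ge2$, each $\lambda_i$ is at least the
connectivity of $G$.

\begin{lemma}\label{lem:euler}
For every packing $U_1,\ldots,U_k$, with $M=2g-4+4k$, we have
\begin{enumerate}
\item[(a)] $2\sum_{x\in B}(m(x)-1)\le M$,
\item[(b)] $\sum_i\lambda_i\le M$,
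\item[(c)] $\sum_i(|\partial U_i|+\lambda_i)\le 2M$.
\end{enumerate}
In particular, $|\partial U|\le4g$ for every doubled set $U$.
\end{lemma}

\begin{proof}
Choose $P_i,Q_i\subseteq U_i$ as in the definition. Let the subgraph $H_i$
consist of a spanning tree of $P_i$, a spanning tree of $Q_i$, and, for each
$x\in B_i$, one edge from $x$ to each of the two trees. The $H_i$ are
edge-disjoint and meet only in $B$. In $H=\bigcup_iH_i$ a vertex $x\in B$ has
degree $2m(x)$. Call it \emph{private} if $m(x)=1$ and \emph{shared} otherwise.

A \emph{region} is a component $R$ of $\Sigma\setminus H$. We have $\chi(R)=1$
if $R$ is a disc and $\chi(R)\le0$ otherwise. The edges of $H$ divide a small
neighborhood of $x\in B$ into $2m(x)$ \emph{corners}; we consider corners only
at vertices of $B$. Let $b(R)$ be the number of corners in $R$, and put
$q(R)=b(R)-2\chi(R)$. We have
\[
\sum_Rb(R)=2\sum_{x\in B}m(x),\qquad
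|V(H)|-|E(H)|=|B|+2k-2\sum_{x\in B}m(x).
\]
Euler's formula $|V(H)|-|E(H)|+\sum_R\chi(R)=2-g$ therefore becomes
\begin{equation}\label{eq:euler}
\sum_Rq(R)+2\sum_{x\in B}(m(x)-1)=M.
\end{equation}

Call a region \emph{plain} if it is a disc whose boundary walk lies in a
single $H_i$. Such a walk cannot stay in one tree, because it would then run
around that whole tree, while some edges of $H$ leave it. The walk changes
from one tree to the other exactly at its corners. So for plain $R$, the
number $b(R)$ is positive and even. Hence $q(R)\ge0$, and $q(R)\ge b(R)/2$
unless $b(R)=2$.

If $R$ is not plain, then $q(R)$ is at least the number of its corners at
private vertices. This is clear if $R$ is not a disc. If it is a disc, its
boundary walk changes from one $H_i$ to another at least twice, each time in a
corner at a shared vertex. In particular, all $q(R)$ are nonnegative, and (a)
follows from \eqref{eq:euler}.

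Call $x\in B$ \emph{strong} if it is shared or has a corner in a region that
is not plain. Call it \emph{weak} if it is not strong and has a corner in a
region with $b(R)\ge4$. Let $s_i$ and $t_i$ be the numbers of strong and weak
vertices in $B_i$. The estimates on $q(R)$, together with $2(m(x)-1)\ge m(x)$
for shared $x$, give
\begin{equation}\label{eq:charge}
\sum_i(s_i+t_i/2)\le M.
\end{equation}

\begin{claim}\label{cl:strong}
$s_i\ge\lambda_i$.
\end{claim}

\begin{proof}[Proof of Claim]
Assume $k\ge2$. By Menger's theorem there are $\lambda_i$ paths from $U_i$ to
the other members of the packing whose interiors are pairwise disjoint and
avoid all members. Take one of them, ending in $U_j$, and let $x$ be its last
vertex in $B_i$. It suffices to show that $x$ is strong, so assume that $x$ is
private. The next edge of the path does not go to $U_i$ and hence is not in
$H$. The path meets $H$ again after $x$, at the latest in $B_j$. Let $y$ be
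the first vertex where it does so. Then $y\notin V(H_i)$, and between $x$ and
$y$ the path runs in a single region. Its boundary contains $y$ and also $x$,
which belongs only to $H_i$. So this region is not plain.
\end{proof}

\begin{claim}\label{cl:rim}
$s_i+t_i\ge|\partial U_i|$.
\end{claim}

\begin{proof}[Proof of Claim]
Suppose that $x\in\partial U_i$ is neither strong nor weak. A $U_i$-heavy face
$f$ at $x$ lies in a region $R$ with a corner at $x$. This region is plain, is
bounded by a walk in $H_i$, and has $b(R)=2$. So the vertices on its boundary
belong to $U_i\cup\{x,y\}$ for some $y\in B_i$. The face $f$ has a vertex $d$
outside this set, and $d$ must lie in $R$.

As $G$ is 3-connected, some path from $d$ to $U_i$ avoids $x$ and $y$. Before
entering $U_i$ it visits $B_i\subseteq V(H)$. Hence it leaves $R$ through a
vertex outside $U_i\cup\{x,y\}$, which is impossible.
\end{proof}

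Now (b) follows from \eqref{eq:charge} and Claim \ref{cl:strong}. The two
claims give $|\partial U_i|+\lambda_i\le2s_i+t_i$, and (c) follows as well.
The last assertion is (c) for $k=1$.
\end{proof}

\subsection{Meeting all doubled sets}

\noindent
For a doubled set $U$, put $X(U)=U\cup(\Gamma(U)\setminus\partial U)$. We have
\begin{equation}\label{eq:rim}
\Gamma(X(U))\subseteq\partial U.
\end{equation}
Indeed, let $x\in\Gamma(U)$ have a neighbor $d\notin U\cup\Gamma(U)$. Some
facial walk contains a segment $xdd'$. None of these three vertices is in $U$,
so $x\in\partial U$. It follows from \eqref{eq:rim} that
\begin{equation}\label{eq:empty}
\partial U=\emptyset\quad\text{implies}\quad X(U)=U\cup\Gamma(U)=V(G).
\end{equation}

\begin{lemma}\label{lem:cover}
Every nonempty family $\F$ of doubled sets contains a packing
$U_1,\ldots,U_k$ for which some set of at most
\[
\max\Bigl\{3,\ \sum_i\bigl(|\partial U_i|+c(U_i)\bigr)\Bigr\}
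\]
vertices meets every member of $\F$.
\end{lemma}

\begin{proof}
We choose the packing greedily with respect to the weight
\[
w(U)=\sum_f\max\{0,\ |V(f)\setminus U|-2\},
\]
where $f$ ranges over all faces. Exactly the $U$-heavy faces contribute.

\begin{claim}\label{cl:mark}
For every doubled set $U$ there is a set $S(U)$, of size $3$ if
$\partial U=\emptyset$ and of size $|\partial U|+c(U)$ otherwise, with the
following property. If a doubled set $U'$ avoids $S(U)$, then $w(U')>w(U)$ or
$U'$ avoids $U\cup\Gamma(U)$.
\end{claim}

\begin{proof}[Proof of Claim]
Write $X=X(U)$. By the definition of the rim, every $U$-heavy face $f$
satisfies
\begin{equation}\label{eq:face}
V(f)\setminus U=V(f)\setminus X.
\end{equation}
If $\partial U=\emptyset$, then \eqref{eq:empty} and \eqref{eq:face} give
$w(U)=0$, and three vertices of any face can serve as $S(U)$.

Let $\partial U\ne\emptyset$. We first find a face $f_0$ that meets $U$,
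satisfies \eqref{eq:face}, and has at least two vertices outside $U$. Any
$U$-heavy face meeting $U$ will do. If there is none, then some face avoids
$U$. Since the dual graph is connected, a face avoiding $U$ shares an edge
$xy$ with a face $f_0$ meeting $U$. The former is $U$-heavy, so $x,y\notin X$.
The latter is not, so $V(f_0)\setminus U=\{x,y\}$, as required.

Let $S(U)$ consist of $\partial U$ and one vertex from each component of $U$,
one of these being a vertex $u$ of $f_0$. Then $S(U)$ meets every component of
$X$. Suppose that $U'$ avoids $S(U)$. By \eqref{eq:rim}, each component of
$U'$ is contained in $X$ or avoids $X\cup\partial U$.

Suppose that there are a component $C$ of the first kind and a component $C'$
of the second kind. Then $\Gamma(C)=\Gamma(C')$ avoids $X$. So $C$ is a
component of $X$ and meets $S(U)$, a contradiction. If all components are of
the second kind, then $U'$ avoids $U\cup\Gamma(U)$.

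There remains the case $U'\subseteq X$. By \eqref{eq:face}, we have
$V(f)\setminus U'\supseteq V(f)\setminus U$ for all $U$-heavy faces and for
$f_0$. For $f_0$ the inclusion is strict because of $u$, and the smaller set
has at least two elements. Hence $w(U')>w(U)$.
\end{proof}

Among the members of $\F$ that avoid $S(U_1)\cup\dots\cup S(U_{i-1})$, let
$U_i$ be one of maximum weight. Claim \ref{cl:mark} with $U'=U$ shows that
$S(U)$ meets $U$. So the process stops after some $k$ steps, and
$\bigcup_iS(U_i)$ meets all members of $\F$. For $i<j$, the set $U_j$ was
available at step $i$, so $w(U_j)\le w(U_i)$. By Claim \ref{cl:mark}, $U_j$
avoids $U_i\cup\Gamma(U_i)$. Thus we have a packing. If some $\partial U_i$ is
empty, then $k=1$ by \eqref{eq:empty}. The bound on the size follows.
\end{proof}

\section{Small fixing sets}\label{s:fix}

\noindent
We now bound the sum in Lemma \ref{lem:cover} for the graphs in $\Cg$, draw
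the consequences, and show that the order of the bound is right.

\subsection{Polyhedral embeddings and 5-connectivity}

\begin{lemma}\label{lem:sum}
Let $G$ be cellularly embedded into a surface of Euler genus $g$. If $G$ is
5-connected or the embedding is polyhedral, then every packing satisfies
$\sum_i(|\partial U_i|+2)\le14g+2$.
\end{lemma}

\begin{proof}
For $k=1$ the sum is at most $4g+2$. If $k\ge2$ and all $\lambda_i\ge5$, then
Lemma \ref{lem:euler}(b) gives $k\le2g-4$, and (c) gives
\[
\sum_i(|\partial U_i|+2)\le4g-8+5k\le14g-28.
\]
These two cases cover the 5-connected graphs. From now on the embedding is
polyhedral.

\begin{claim}\label{cl:tri}
By adding edges, $G$ can be turned into a triangulation in which the $U_i$
still form a packing and no rim has lost a vertex.
\end{claim}

\begin{proof}[Proof of Claim]
Two non-consecutive vertices of a face lie on no other common face, and so
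they are not adjacent. Therefore adding distinct non-crossing chords inside
faces keeps the graph simple.

Consider a face $f$, and let $Y=V(f)\setminus\bigcup_iU_i$. If $|Y|\le1$, then
$V(f)\setminus Y$ lies in one $U_i$, and $Y\subseteq\Gamma(U_i)$. If
$|Y|\ge2$, deleting $Y$ from the facial cycle leaves paths, each within a
single $U_i$. Cut off each path by a chord between the two vertices of $Y$
flanking it, unless these are already adjacent. The chords do not cross. After
this is done in all faces, every face meeting a set $U_i$ has all its vertices
in $U_i\cup\Gamma(U_i)$.

Now triangulate all faces by further chords. No $\Gamma(U_i)$ changes, and the
components of $U_i$ can only merge, so we still have a packing. If an original
face $f$ was $U_i$-heavy, then cutting off its paths in $U_i$ left a polygon
with vertex set $V(f)\setminus U_i$. Each vertex of this polygon now lies on a
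triangle avoiding $U_i$. So the old rim is contained in the new one.
\end{proof}

It thus suffices to treat triangulations, which we do by induction on $k$. In
view of the first paragraph, assume that $k\ge2$ and that a set $T$ of at most
four vertices, avoiding the packing, separates $U_1$ from the other members.
Let $C$ be the union of the components of $G-T$ that meet $U_1$. Call a
triangular face \emph{inner} if it meets $C$ and \emph{outer} otherwise. All
faces at $U_1$ are inner, and all faces at $U_2,\ldots,U_k$ are outer.

Let $Z$ be the graph formed by the edges lying between an inner and an outer
face. It is nonempty, its vertices are in $T$, and its degrees are even. A
simple graph with these properties on at most four vertices is a single cycle.
Hence $Z$ cuts the surface into two surfaces with boundary $Z$, made of the
inner and of the outer faces. Close each of them by a disc containing one new
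vertex joined to all vertices of $Z$. We obtain triangulations $G_1$ and $G_2$
of surfaces whose Euler genera satisfy $g_1+g_2=g$.

The set $U_1$ is doubled in $G_1$, and $U_2,\ldots,U_k$ form a packing in
$G_2$. No rim loses a vertex: if $x\in\partial U_i$ lay on a $U_i$-heavy face
on the other side of $Z$, then $x$ is on $Z$ and now lies on a new triangle
avoiding $U_i$. The new vertex of $G_1$ is outside $U_1\cup\Gamma(U_1)$. By
\eqref{eq:empty} and Lemma \ref{lem:euler}, the rim of $U_1$ in $G_1$ has
between $1$ and $4g_1$ vertices. In particular $g_1\ge1$, and by induction
\[
\sum_i(|\partial U_i|+2)\le(4g_1+2)+(14g_2+2)\le14g+2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Every $G\in\Cg$ has a vertex set $S$ with $3\le|S|\le14g+3$ that meets all
doubled sets.
\end{theorem}

\begin{proof}
Take a polyhedral embedding of Euler genus at most $g$ or, in the 5-connected
case, a cellular embedding of minimum Euler genus. Apply Lemmas
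\ref{lem:cover} and \ref{lem:sum} to the family of doubled sets with at most
two components, if there are any. Add arbitrary vertices if fewer than three
have been chosen.
\end{proof}

\subsection{Telling vertices apart}

\noindent
In the next four statements, $G\in\Cg$ and $S$ is a set given by Theorem
\ref{thm:main}. By Lemma \ref{lem:aut}, a non-trivial automorphism fixing $S$
would produce a doubled set avoiding $S$. This gives the first of them.

\begin{corollary}\label{cor:rig}
The set $S$ is fixing. Hence $\rig G\le14g+3$.
\end{corollary}

\noindent
Given a transition function, let $h_u(x)$ be the probability that $x$ is the
first vertex of $S$ visited by the random walk from $u$. Time $0$ counts, so
$h_u=\delta_u$ for $u\in S$.

\begin{corollary}\label{cor:walk}
For every transition function on $G$, the distributions $h_u$, $u\in V(G)$,
are pairwise distinct.
\end{corollary}

\begin{proof}
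Let $\psi_u(x)$ be the expected number of visits to $x$ made by the walk from
$u$ strictly before it hits $S$. This is finite, and it is zero on $S$.
Counting the visits up to and including the hitting time in two ways, we get
\[
\psi_u(x)+h_u(x)=\delta_u(x)+\sum_y\psi_u(y)p(y,x).
\]
If $h_u=h_v$ with $u\ne v$, then $\psi_u-\psi_v$ satisfies \eqref{eq:dipole}
and vanishes on $S$. By Lemma \ref{lem:dipole}, its support is a doubled set
avoiding $S$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:cr}
After $S$ is individualized, color refinement gives all vertices of $G$
different colors.
\end{corollary}

\begin{proof}
In the final coloring, the colors seen by the simple random walk form a Markov
chain whose law depends only on the starting color. The vertices of $S$ have
unique colors. So vertices $u$ and $v$ of equal color have $h_u=h_v$.
\end{proof}

\begin{corollary}\label{cor:res}
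The vectors $(\rho(s,u))_{s\in S}$, $u\in V(G)$, are pairwise distinct. Hence
the separation index of $G$ is at most $14g+3$.
\end{corollary}

\begin{proof}
Let $u\ne v$ and $\varphi=L^+(\delta_u-\delta_v)$. Then
$L\varphi=\delta_u-\delta_v$ and
\[
\rho(s,u)-\rho(s,v)=L^+_{uu}-L^+_{vv}-2\varphi(s).
\]
If the vectors of $u$ and $v$ agree, then $\varphi$ has a constant value $a$
on $S$. The function $\psi(x)=(\varphi(x)-a)\deg x$ satisfies
\eqref{eq:dipole} for the simple random walk and vanishes on $S$. This
contradicts Lemma \ref{lem:dipole} and the choice of $S$. Finally, if
$\rho(s,u)\ne\rho(s,v)$, then no automorphism fixing $s$ takes $u$ to $v$.
\end{proof}

\begin{remark}
For the class $\Cg$, the resistance matrix can thus replace the complete
invariant in the canonization scheme of \cite{KV}. For each sequence of
$14g+3$ vertices, with repetitions allowed, sort $V(G)$ by the vectors of
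resistances to this sequence. Discard the sequences that produce ties, and
among the remaining orders choose one with the least adjacency matrix. The
resistances are ratios of minors of $L$, so they come from an $\mathrm{NC}^2$
computation \cite{Ber} that depends neither on $g$ nor on an embedding. The
rest is done by threshold circuits of size $n^{O(g+1)}$ and of constant depth
independent of $g$, where $n=|V(G)|$. The point is the simplicity of the
procedure; for fixed $g$, canonization is already known to be possible in
logarithmic space \cite{EK}.
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
For every $g\ge1$, the non-orientable surface of Euler genus $g$ has a
triangulation of rigidity index at least $2g$. For even $g$, the orientable
one has a triangulation of rigidity index at least $3g/2$. For $g\ge5$, there
is a 5-connected graph $G$ with $\eg G\le g$ and $\rig G>2g/3$.
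\end{theorem}

\begin{proof}
Take a triangulation of the sphere with more than $g$ faces. Replace each of
$g$ faces by a copy of the triangulation $K_6$ of the projective plane with
one open face removed. The three new vertices of a copy can be permuted
arbitrarily while all other vertices stay fixed. So a fixing set contains at
least two of them. In the orientable case use $g/2$ copies of the
triangulation $K_7$ of the torus, each of which brings four interchangeable
vertices.

For the last assertion let $m=\lfloor2g/3\rfloor+2\ge5$. The graph $K_{5,m}$
is 5-connected and has rigidity index at least $m-1>2g/3$. By Ringel's formula
\cite[Section 4.4]{MT}, its Euler genus is $\lceil3(m-2)/2\rceil\le g$.
\end{proof}

\begin{remark}\label{rem:exp}
An automorphism of a triangulation that maps faces to faces and fixes the
vertices of one face is trivial. Hence the $6^g$ automorphisms in the first
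example give $6^g$ inequivalent polyhedral embeddings. On this example the
bound $4c$ of \cite{KV} is at least $4\cdot6^g$.
\end{remark}

\section{Arbitrary 3-connected graphs}\label{s:three}

\noindent
Replace each vertex of a long cycle by two non-adjacent vertices, and join
consecutive pairs completely. The result is 4-connected and toroidal, and each
pair can be swapped independently. So its rigidity index grows with the length
of the cycle. We show that, after $O(g)$ vertices of a 3-connected graph are
fixed, commuting involutions are all that can remain. Three known results are
needed.
\bigskip

\noindent
{\bf The Archdeacon-Miller Theorem.}~\cite{Arc,Mil} (see also \cite[Lemma
2]{JW}) {\it If graphs $G_1$ and $G_2$ share at most two vertices, then
$\eg{G_1\cup G_2}\ge\eg{G_1}+\eg{G_2}$.}
\bigskip

\noindent
{\bf The Mani Theorem.}~\cite{Man} {\it Every 3-connected planar graph is the
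graph of a convex 3-polytope whose isometries induce all automorphisms of the
graph.}
\bigskip

\noindent
In a tree-decomposition, the \emph{torso} of a bag is the subgraph it induces,
with each intersection with an adjacent bag completed to a clique.
\bigskip

\noindent
{\bf The Tutte Decomposition Theorem.}~\cite{Tut66} {\it Every 2-connected
graph $K$ has a tree-decomposition, invariant under the automorphisms of $K$,
in which adjacent bags share exactly two vertices and leaf bags have at least
three vertices. Each torso is a minor of $K$ and is a 3-connected graph, a
cycle, or a single edge.}
\bigskip

\noindent
Let $G_U$ be the subgraph of $G$ formed by the edges with at least one end in
$U$.

\begin{lemma}\label{lem:planar}
Let $G$, $\alpha$, and $W$ be as in Lemma \ref{lem:aut}. If $G_W$ is planar,
then $\alpha^2$ fixes $W$.
\end{lemma}

\begin{proof}
The automorphism $\alpha$ acts on $K=G_W$ and fixes $\Gamma(W)$. For every
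vertex set $Y$ with $|Y|\le2$, each component of $K-Y$ meets $\Gamma(W)$.
Otherwise $Y$ would separate it in $G$ from the nonempty set
$\Gamma(W)\setminus Y$. If $|Y|\le1$, then one of the two connected sets
witnessing that $W$ is doubled avoids $Y$, and it connects all of
$\Gamma(W)\setminus Y$. So $K$ is 2-connected. It is not a cycle, as the
vertices of $W$ have degree at least 3.

Suppose that $K$ is 3-connected. By the Mani Theorem, $\alpha$ is induced by
an isometry of a polytope. Its square preserves orientation and fixes three
vertices, which are not collinear. So the square is the identity.

Otherwise the Tutte decomposition of $K$ has more than one bag. The vertices
that occur only in a given leaf bag form a nonempty union of components of
$K-Y$, where $Y$ is the intersection with the adjacent bag. Thus $\alpha$
fixes one of these vertices. It follows that $\alpha$ fixes every leaf of the
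decomposition tree, and hence the whole tree. Consequently $\alpha$ acts on
each torso and maps at least one of its edges to itself.

Then $\alpha^2$ fixes both ends of this edge, which suffices if the torso is a
cycle or an edge. A 3-connected torso is planar, and we use the Mani Theorem
again. The isometry inducing $\alpha^2$ preserves orientation and fixes the
two ends of an edge and the centroid of the polytope. These points are not
collinear, so $\alpha^2$ fixes the torso.
\end{proof}

\begin{theorem}\label{thm:three}
Every 3-connected graph $G$ with $\eg G\le g$ has a set of at most $36g+3$
vertices whose pointwise stabilizer in the automorphism group of $G$ is an
elementary abelian 2-group (possibly trivial).
\end{theorem}

\begin{proof}
We may assume that $G$ is cellularly embedded with Euler genus $g$. Let $\F$
be the family of doubled sets $U$ such that $c(U)\le3$ and $G_U$ is
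non-planar. Consider a packing $U_1,\ldots,U_k$ in $\F$. We bound $k$ by a
device of Nakamoto and Ota \cite{NO} (see also \cite{JW}).

Choose a maximal sequence of the graphs $G_{U_i}$ in which each shares at most
two vertices with the union of its predecessors. By the Archdeacon-Miller
Theorem, it has at most $g$ terms. Each of the remaining graphs shares at
least three vertices with the union of the sequence, and these vertices lie in
$B$. With Lemma \ref{lem:euler}(a) we obtain
\[
3(k-g)\le\sum_{x\in B}(m(x)-1)\le g-2+2k,
\]
that is, $k\le4g-2$. If $k\ge2$, then all $\lambda_i\ge3$, and Lemma
\ref{lem:euler}(c) gives
\[
\sum_i(|\partial U_i|+3)\le4g-8+8k\le36g-24.
\]
For $k=1$ this sum is at most $4g+3$. By Lemma \ref{lem:cover}, some set $S$
with $3\le|S|\le36g+3$ meets all members of $\F$.

In fact $S$ meets every doubled set $W$ with non-planar $G_W$. For if
$c(W)>3$, then the union $U$ of any three components is doubled and $G_U$ has
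a $K_{3,3}$ minor, so $U\in\F$.

Now let $\alpha$ fix $S$. Each vertex moved by $\alpha$ lies in a set $W$ as
in Lemma \ref{lem:aut}. This set avoids $S$, so $G_W$ is planar, and
$\alpha^2$ fixes $W$ by Lemma \ref{lem:planar}. Thus every element of the
stabilizer squares to the identity, and such a group is elementary abelian.
\end{proof}

\noindent
Linearly many vertices are needed here too. In the first example of Theorem
\ref{thm:lower}, a set of fewer than $g$ vertices misses one of the
interchangeable triples and so is fixed by an automorphism of order 3.

\section{Conclusion and open problems}\label{s:concl}

\noindent
Among polyhedrally embedded graphs, and among 5-connected graphs, of Euler
genus at most $g$, the largest rigidity index is $\Theta(g)$. The same order
suffices if the chosen vertices must identify all others through color
refinement, random walks, or resistances. For general 3-connected graphs,
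$\Theta(g)$ vertices are needed in the worst case to reduce the automorphism
group to an elementary abelian 2-group.

We have not determined the best constants. For polyhedral embeddings the
coefficient of $g$ lies between 2 and 14. We do not know whether
$\rig G\le2g+3$ always holds; $K_4$ in the sphere and $K_6$ in the projective
plane would be cases of equality.

The triangulations in Theorem \ref{thm:lower} contain non-contractible
triangles. It would also be interesting to know how the largest rigidity index
depends jointly on the genus and on the face-width of the embedding.

\end{document}
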